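# Exact convergence rates for the local time method in targeting and selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In targeting and selection, one seeks the simulation alternative whose mean is nearest to a given target. The local time method of Ryzhov (2018) is known to divide the budget according to explicit limiting ratios. For normal output with known variances and fixed true means, we strengthen this limit theorem to a finite-sample bound and a full large deviations principle with a closed-form rate function. No policy that achieves these ratios on every instance concentrates around them at a higher exponential rate. When the best alternative is unique, we also find the exact decay rate of the probability of incorrect selection. Under the usual posterior selection rule, this probability is as large as $e^{-\Theta(\sqrt n)}$ after $n$ simulations if the best alternative matches the target exactly. Selecting the alternative with the smallest posterior variance instead gives exponential decay, with the best exponent available to a consistent procedure that has these limiting ratios. With equal variances, at least three alternatives and an exact match, this exponent strictly exceeds that of the optimal deterministic allocation.

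## 1 Introduction

Sequential simulation procedures are often judged by the long-run share of the budget that they give to each alternative. These shares are compared with those of a deterministic allocation, whose error rate is known from Glynn & Juneja (2004). However, errors occur on rare sample paths, where an adaptive procedure may be far from its long-run shares. The limiting allocation therefore does not tell us how quickly the procedure itself converges.

We study this question for targeting and selection (T&S), where the goal is to find which of $M$ means $\mu_x$ is closest to a target $c$. The output is normal with known variances $\lambda_x^2$. Ryzhov (2018) introduced the local time method (LTM) for this problem. Theorem 4.3 of that work (we use the numbering of the February 2016 manuscript) shows that, if no mean equals $c$, the number $N^n_x$ of simulations given to $x$ by time $n$ satisfies

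$$\frac{N_x^n}{n}\to p_x(\mu)=\frac{m_x^{-2}}{\sum_y m_y^{-2}}\quad\text{a.s.},\qquad m_x=\frac{|\mu_x-c|}{\lambda_x}.\tag{1}$$

The error rates discussed there are those of deterministic allocations.

Limit theorems of this kind are available for several ranking and selection (R&S) methods (Ryzhov, 2016; Chen & Ryzhov, 2019). They do not imply exponential decay of the error, as Wu & Zhou (2018) showed for optimal computing budget allocation (OCBA). A change of measure bounds the error exponent in terms of the limiting ratios (Komiyama et al., 2022), and Li & Wan (2026) use this bound to characterize when prescribed ratios force a zero exponent. In the other direction, Wang et al. (2023) give general large deviations upper bounds for adaptive policies, and point out the difficulty of obtaining a full principle.

The closest algorithmic relative of the LTM is the APT rule of Locatelli et al. (2016). When the largest mean is known and used as the target, they show that selecting the most-sampled alternative has an exponent of at least $1/(36H)$, where $H=\sum_{x:\,m_x>0}m_x^{-2}$ with a common sub-Gaussian parameter. Ouhamma et al. (2021) sharpen the analysis of APT for classifying means against a threshold. Garivier et al. (2017) study the closest-mean problem with fixed confidence. To our knowledge, none of this work determines the large deviations of the LTM allocation or its exact T&S error rate.

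Our results hold for normal output with known variances, fixed means, and independent normal or flat priors. Items 2–4 assume that the best alternative is unique.

1. We prove that $N^n/n$ satisfies a large deviations principle with rate function
$$I(p)=\min_{\beta\ge0}\frac12\sum_x\big(\beta-m_x\sqrt{p_x}\big)^2=\frac12\sum_x\Big(m_x\sqrt{p_x}-\frac1M\sum_y m_y\sqrt{p_y}\Big)^2,\tag{2}$$
together with a finite-sample upper bound. This implies (1), and it also covers means equal to $c$. No policy that has the limits (1) on every instance has a larger rate function.
2. We compute the exact error exponent when the alternative with the smallest posterior variance is selected. It attains the change-of-measure bound on every instance.
3. We compare this exponent with that of the optimal deterministic allocation, uniformly in $M$. With equal variances the comparison is sharp, and the LTM is strictly better when $M\ge3$ and the best alternative matches $c$.
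4. We compute the exact error rate under the original selection rule. It is subexponential at an exact match.

Section 2 sets up the model. Section 3 treats the allocation, and Section 4 treats the selection decision. Section 5 gives closing remarks, and the longest proof is placed in the Appendix (Section 6).

## 2 Targeting and selection

Section 2.1 recalls the model and the LTM. Section 2.2 records two estimates that are used throughout.

### 2.1 Learning model and the LTM

Let $M\ge2$ and fix $\mu\in\mathbb R^M$. The $i$th simulation of $x$ returns $W_{x,i}\sim\mathcal N(\mu_x,\lambda_x^2)$, where $\lambda_x>0$, and all outputs are independent. Write $d_x=|\mu_x-c|$, so that $m_x=d_x/\lambda_x$. We call $x$ an *exact match* if $d_x=0$.

The prior for $x$ has mean $\theta^0_x$ and standard deviation $\sigma_x^0\in(0,\infty]$. Define

$$\kappa_x=\frac{\lambda_x^2}{(\sigma^0_x)^2},\quad a_x=\frac{\kappa_x(\theta_x^0-c)}{\lambda_x},\quad S_x(i)=\sum_{j\le i}\frac{W_{x,j}-c}{\lambda_x},\quad T_x(i)=a_x+S_x(i).$$

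After $i$ simulations of $x$, the posterior mean, posterior standard deviation and standardized distance to the target are

$$\theta_x(i)=c+\frac{\lambda_xT_x(i)}{i+\kappa_x},\qquad \sigma_x(i)=\frac{\lambda_x}{\sqrt{i+\kappa_x}},\qquad Z_x(i)=\frac{|T_x(i)|}{\sqrt{i+\kappa_x}}.$$

At time $n$, the LTM simulates an alternative that maximizes $\ell_x(N^n_x)$, where

$$\ell_x(i)=2\sigma_x(i)f(-Z_x(i)),\qquad f(z)=z\Phi(z)+\phi(z),$$

and $\Phi,\phi$ are the standard normal cdf and density. If $i+\kappa_x=0$, we set $\ell_x(i)=\infty$ and $Z_x(i)=0$. Thus, alternatives with flat priors are first simulated once each. Ties may be broken by any rule.

We consider two selection decisions at time $n\ge M$. The *posterior rule* of Ryzhov (2018) selects a minimizer of

$$(\theta_x(N_x^n)-c)^2+\sigma_x(N_x^n)^2=\sigma_x(N_x^n)^2\big(Z_x(N_x^n)^2+1\big).\tag{3}$$

The *variance rule* selects a minimizer of $\sigma_x(N^n_x)$. With equal variances and flat priors, this is the most-sampled recommendation used by Locatelli et al. (2016).

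Reflecting the output and prior of an alternative about $c$ changes none of these decisions. We therefore assume $\mu_x\ge c$, so that the steps of $S_x$ are $\mathcal N(m_x,1)$. The letter $C$ denotes a finite constant that may depend on the instance and the priors, and may change from line to line.

### 2.2 Preliminary estimates

For $z\ge0$, we have $f(-z)=\phi(z)\int_0^\infty ue^{-zu-u^2/2}\,du$. Hence $e^{z^2/2}f(-z)$ is decreasing and at most 1. Restricting the integral to $u\le1/(1+z)$ shows that it is at least $(1+z)^{-2}/C$. Consequently, for $n\ge2$ and $i\le n$ with $i+\kappa_x>0$,

$$-2\log\big(2\sigma_x(i)f(-z)\big)=z^2+O\big(\log n+\log(1+z)\big).\tag{4}$$

The prior is handled by the inequality $(u+v)^2/(i+\kappa)\le u^2/i+v^2/\kappa$. For $i\ge1$, it gives

$$Z_x(i)^2\le\frac{S_x(i)^2}{i}+C,\qquad \frac{\big(T_x(i)-m_x(i+\kappa_x)\big)^2}{i+\kappa_x}\le\frac{(S_x(i)-m_xi)^2}{i}+C.\tag{5}$$

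Both bounds are immediate when $\kappa_x=0$.

## 3 Large deviations of the sampling rates

Section 3.1 reduces the adaptive allocation to independent events, one per alternative. Section 3.2 derives a finite-sample bound. Section 3.3 shows that its exponent is exact, and optimal among policies with the same limits.

### 3.1 A common level for all alternatives

We follow the largest value reached by the smallest of the $Z_x$. This device appears in the analysis of index policies by Ouhamma et al. (2021).

**Lemma 3.1.** *There is a constant $C_0$ with the following property. For each $n\ge M$, there is a random $B_n\ge 0$, with $B_n^2$ an integer, such that for all $x$,*

$$\max_{i\le N^n_x}Z_x(i)^2\ge B_n^2-C_0\log n,\qquad Z_x(i)\le B_n\ \text{ for all } i<N_x^n.\tag{6}$$

**Proof:** Let $n_0\le M$ be the number of flat priors, and let $Y=\max_{n_0\le t\le n}\min_yZ_y(N^t_y)^2$. Every $x$ has $Z_x(i)^2\ge Y$ for some $i\le N^n_x$.

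Suppose that $x$ is chosen at a time $t\in[n_0,n)$, and let $y$ have the smallest value of $Z$ at that time. Since $e^{z^2/2}f(-z)$ is decreasing, the time-$t$ quantities satisfy

$$1\le\frac{\ell_x}{\ell_y}\le\frac{\sigma_x}{\sigma_y}e^{-(Z_x^2-Z_y^2)/2}.$$

As $\sigma_x/\sigma_y\le C\sqrt n$, we obtain $Z_x^2\le Y+C\log n$. Alternatives chosen before time $n_0$ have $Z_x=0$. It suffices to take $B_n^2=\lceil Y+C\log n\rceil$. □

For deterministic $b$ and $k$, let $A_x(b,k)$ be the event that (6) holds with $(b,k)$ in place of $(B_n,N_x^n)$. This event depends only on the first $k$ outputs of $x$.

**Lemma 3.2.** *Uniformly in $n\ge M$, $0\le k\le n$, $b\ge0$ and $s\in\mathbb R$,*

$$P\Big(\max_{i\le k}Z_x(i)^2\ge b^2-C_0\log n\Big)\le n^Ce^{-(b-m_x\sqrt k)_+^2/2},\tag{7}$$

$$P\big(A_x(b,k)\big)\le n^Ce^{-(b-m_x\sqrt k)^2/2},\tag{8}$$

$$P\big(A_x(b,k),\ m_xS_x(k)\le s\big)\le n^Ce^{s-b^2/2-m_x^2k/2}.\tag{9}$$

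**Proof:** We drop the subscript $x$ and use two facts. A standard normal $G$ satisfies $P(G^2\ge v)\le e^{-v/2}$. For $t\ge0$, the map $v\mapsto(\sqrt v-t)_+^2$ is 1-Lipschitz on $[0,\infty)$.

Let $v=b^2-C\log n$ with $C$ large. If $v\le0$, then (7) is trivial. Otherwise, by (5), the event in (7) requires $|S(i)|/\sqrt i\ge\sqrt v$ for some $1\le i\le k$. For each $i$, this has probability at most $\exp(-(\sqrt v-m\sqrt k)_+^2/2)$. A union bound and the Lipschitz property give (7).

This also proves (8) when $b\ge m\sqrt k$. Suppose that $b<m\sqrt k$. The case $k=1$ is trivial, so let $k\ge2$ and $G=(S(k-1)-m(k-1))/\sqrt{k-1}$. On $A(b,k)$ we have $Z(k-1)\le b$, and the second part of (5) gives

$$G^2\ge\big(m\sqrt{k-1}-b\big)_+^2-C\ge\big(m\sqrt k-b\big)^2-m^2-C.$$

This proves (8).

Finally, the first $k$ steps have density $\exp(mS(k)-m^2k/2)$ with respect to their law under $m=0$. Applying (8) with $m=0$ yields (9). □

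### 3.2 A finite-sample bound

**Theorem 3.1.** *For every $\mu\in\mathbb R^M$, there is a constant $C$ such that, under the LTM,*

$$P(N^n=k)\le n^Ce^{-nI(k/n)}$$

*for all $n\ge M$ and all nonnegative integer vectors $k$ with sum $n$.*

**Proof:** Let $\bar b=M^{-1}\sum_xm_x\sqrt{k_x}$, so that $\bar b\le C\sqrt n$. By Lemma 3.1, independence and (8),

$$P(N^n=k)\le\sum_{j\ge0}\prod_xP\big(A_x(\sqrt j,k_x)\big)\le n^Ce^{-nI(k/n)}\sum_{j\ge0}e^{-M(\sqrt j-\bar b)^2/2}.$$

The terms with $j\ge4\bar b^2$ are at most $e^{-j/4}$, so the last sum is at most $Cn$. □

**Corollary 3.1.** *If there is no exact match, then $N^n_x=np_x(\mu)+O(\sqrt{n\log n})$ a.s. for all $x$. If there is an exact match, then $N_x^n=O(\log n)$ a.s. whenever $d_x>0$.*

**Proof:** There are at most $(n+1)^M$ vectors $k$. The Borel–Cantelli lemma therefore gives $nI(N^n/n)=O(\log n)$ a.s. By (2), this means that $m_x\sqrt{N^n_x}-m_y\sqrt{N^n_y}=O(\sqrt{\log n})$ for all $x,y$.

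If $m_y=0$ for some $y$, the second claim follows. Otherwise, $N^n_y=m_x^2N^n_x/m_y^2+O(\sqrt{n\log n})$, and summing over $y$ gives the first claim. □

The first claim is (1) with an error term. The second was noted by Ryzhov (2018).

### 3.3 Optimality among policies with the same ratios

We say that a policy is *tracking* if $N^n/n\to p(\nu)$ in probability under every mean vector $\nu$ with no exact match. The policy may be randomized and may depend on the budget $n$. By Corollary 3.1, the LTM is tracking.

The next lemma is the standard change-of-measure argument (Kaufmann et al., 2016; see also Lemma 1 of Li & Wan, 2026), specialized to the ratios (1). For a probability vector $p$ with positive entries and for $\beta>0$, define

$$\nu_x^{p,\beta}=c+\frac{\lambda_x\beta}{\sqrt{p_x}}.$$

Observe that $p(\nu^{p,\beta})=p$.

**Lemma 3.3.** *Consider a tracking policy and events $E_n$ determined by its run with budget $n$. If the probability of $E_n$ tends to 1 under $\nu^{p,\beta}$ for every $\beta>0$, then under $\mu$,*

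$$\liminf_{n\to\infty}\frac1n\log P(E_n)\ge-I(p).$$

**Proof:** Write $\nu=\nu^{p,\beta}$. The chain rule and the data processing inequality for relative entropy give

$$\sum_x\mathbb E_\nu(N^n_x)\frac{(\nu_x-\mu_x)^2}{2\lambda_x^2}\ge P_\nu(E_n)\log\frac1{P(E_n)}-\log2.$$

After division by $n$, the left-hand side converges to $\frac12\sum_x(\beta-m_x\sqrt{p_x})^2$. We then take the infimum over $\beta>0$. □

**Theorem 3.2.** *Let $\mu\in\mathbb R^M$. Under the LTM, $N^n/n$ satisfies a large deviations principle with rate function $I$. That is, for every closed subset $F$ and relatively open subset $O$ of the probability simplex,*

$$\limsup_{n\to\infty}\frac1n\log P\Big(\frac{N^n}n\in F\Big)\le-\inf_FI,\qquad\liminf_{n\to\infty}\frac1n\log P\Big(\frac{N^n}n\in O\Big)\ge-\inf_OI.$$

*The second inequality holds for every tracking policy.*

**Proof:** The first inequality follows by summing the bound of Theorem 3.1 over $k$. For the second, apply Lemma 3.3 to $E_n=\{N^n/n\in O\}$ and any $p\in O$ with positive entries. Such points are dense in $O$, and $I$ is continuous. □

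Not every policy designed for the ratios (1) attains this rate. Ryzhov (2018) compared the LTM numerically with a plug-in OCBA policy, which simulates $x$ with probability proportional to $\lambda_x^2/(\theta_x(N_x^n)-c)^2$. A starvation argument in the spirit of Wu & Zhou (2018) separates the two.

**Proposition 3.1.** *Suppose that the priors are flat, each alternative is first simulated once, and there is no exact match. For each $x$, $P(N^n_x=1)$ decays exponentially under the LTM. Under plug-in OCBA, it is at least $e^{-C\sqrt n}$ for large $n$.*

**Proof:** The function $I$ vanishes only at $p(\mu)$, which gives the first claim.

For the second, fix $y\ne x$ and choose $K$ such that $P(\sup_{i\ge1}|\theta_y(i)-c|\le K)\ge\frac12$. The independent event $|W_{x,1}-c|\ge n^{1/4}$ has probability at least $e^{-C\sqrt n}$. On both events, each step chooses $x$ with probability at most $C/\sqrt n$ for as long as $x$ has a single sample. Finally, $(1-C/\sqrt n)^n\ge e^{-2C\sqrt n}$ for large $n$. □

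## 4 Convergence rates of the selection decision

From now on, $x^*=\arg\min_xd_x$ is assumed to be unique, and the subscript $*$ refers to it. Section 4.1 analyzes the variance rule, and Section 4.2 compares it with deterministic allocations. Section 4.3 analyzes the posterior rule.

For $x\ne x^*$, define $\gamma_x$ by the equation

$$\frac{(d_*+d_x)^2}{d_*^2+d_x^2-\gamma(\lambda_*^2+\lambda_x^2)}+\sum_{y\ne x^*,x}\frac{d_y^2}{d_y^2-\gamma\lambda_y^2}=M.\tag{10}$$

If $d_*>0$, also define $\delta_x$ by

$$\sum_{y\ne x}\frac{d_y^2}{d_y^2-\delta\lambda_y^2}=M.\tag{11}$$

In each case, we mean the positive root at which all denominators are positive. It exists and is unique, because the left-hand side is below $M$ at zero and increases to infinity at its first pole. Let

$$\Gamma=\frac12\min_{x\ne x^*}\gamma_x,\qquad\Gamma'=\frac12\min_{x\ne x^*}\delta_x.$$

### 4.1 The variance rule

For $\beta\ge0$ and $r\in\mathbb R^M_+$, let $Q(\beta,r)=\sum_y(\beta-d_yr_y)^2$ and $\|r\|^2=\sum_y\lambda_y^2r_y^2$. With $r_y=\sqrt{p_y}/\lambda_y$, we have $\|r\|=1$ and $2I(p)=\min_\beta Q(\beta,r)$.

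**Lemma 4.1.** *Let $x\ne x^*$.*

*(a) The minimum of $Q$ subject to $\|r\|=1$ and $r_x=r_*$ is $\gamma_x$.*

*(b) If $d_*>0$, the minimum of $Q$ subject to $\|r\|=1$ and $r_x=0$ is $\delta_x$. It is attained with $\beta>0$ and $r_y>0$ for all $y\ne x$.*

*(c) The minimum of $I$ over $F_x=\{p:\ p_x/\lambda_x^2\ge p_*/\lambda_*^2\}$ is $\gamma_x/2$.*

**Proof:** In (a), merge $r_x$ and $r_*$ into one variable. In (b), delete $r_x$. In the remaining variables,

$$Q=M\beta^2-2\beta\sum_ju_jr_j+\sum_jv_jr_j^2,\qquad\|r\|^2=\sum_jw_jr_j^2.$$

Here $(u_j,v_j,w_j)$ equals $(d_y,d_y^2,\lambda_y^2)$ for a single alternative $y$, and $(d_*+d_x,\,d_*^2+d_x^2,\,\lambda_*^2+\lambda_x^2)$ for the merged pair. The relevant root $g$ of (10) or (11) satisfies $\sum_ju_j^2/(v_j-gw_j)=M$, whence

$$Q-g\|r\|^2=\sum_j(v_j-gw_j)\Big(r_j-\frac{\beta u_j}{v_j-gw_j}\Big)^2.$$

This is nonnegative and vanishes along a ray with positive coordinates, which proves (a) and (b).

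For (c), note that $I$ is convex, since each term $\beta^2-2m_y\sqrt{\beta^2p_y}+m_y^2p_y$ is jointly convex in $(\beta^2,p_y)$. Moreover, $I$ vanishes at a point $p^\circ\notin F_x$. We may take $p^\circ=p(\mu)$ if $d_*>0$, and the unit vector at $x^*$ otherwise. For $p\in F_x$, the segment from $p^\circ$ to $p$ meets the set $\{p_x/\lambda_x^2=p_*/\lambda_*^2\}$ at a point where $I$ is at most $I(p)$. Thus (c) follows from (a). □

A procedure, meaning a policy together with a selection rule, is *consistent* if its error probability tends to zero under every mean vector with a unique best alternative and no exact match.

**Theorem 4.1.** *Let $x^*$ be unique, with $d_*=0$ allowed. Under the LTM with the variance rule,*

$$\lim_{n\to\infty}\frac1n\log P(\text{incorrect selection})=-\Gamma<0.$$

*For every consistent procedure with a tracking policy, the corresponding limit inferior is at least $-\Gamma$.*

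**Proof:** Let $F=\bigcup_{x\ne x^*}F_x$, so that $\min_FI=\Gamma$ by Lemma 4.1. An error of the variance rule implies the event

$$V_n=\{\sigma_x(N^n_x)\le\sigma_*(N^n_*)\text{ for some }x\ne x^*\}.$$

On $V_n$, some $x\ne x^*$ has $N^n_x/\lambda_x^2\ge N^n_*/\lambda_*^2-C$. Hence the distance from $N^n/n$ to $F$ tends to zero uniformly on $V_n$. Theorem 3.1 and the uniform continuity of $I$ give

$$P(V_n)\le e^{-n\Gamma+o(n)}.\tag{12}$$

In particular, the LTM with the variance rule is consistent.

Now consider any consistent procedure with a tracking policy. Let $p$ have positive entries, and suppose that $p_y/\lambda_y^2$ has a unique maximizer $x\ne x^*$. Then $x$ is the unique best alternative under $\nu^{p,\beta}$ for every $\beta>0$. Lemma 3.3, applied to the event that $x^*$ is not selected, bounds the limit inferior below by $-I(p)$. Such points $p$ are dense in $F$, which completes the proof. □

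### 4.2 Comparison with the rate-optimal allocation

By Theorem 8.1 of Ryzhov (2018), the best exponent of a deterministic allocation, chosen with knowledge of $\mu$ and followed by the posterior rule, is

$$\Gamma^{\rm det}=\max_p\min_{x\ne x^*}\frac{(d_x-d_*)^2}{2\big(\lambda_*^2/p_*+\lambda_x^2/p_x\big)}.\tag{13}$$

This formula remains correct when $d_*=0$. The sample mean of $x^*$ then deviates from $c$ by $u$ at the exponential cost $p_*u^2/(2\lambda_*^2)$. Adding $p_x(d_x-u)^2/(2\lambda_x^2)$ and minimizing over $u$ gives the fraction in (13). (The proof of Proposition 4.3 in the 2016 manuscript treats the first cost as infinite. We do not use that proposition.)

**Theorem 4.2.** *Let $x^*$ be unique, and define*

$$\rho=\frac{d_*}{\min_{x\ne x^*}d_x},\qquad\eta=\frac{(1-\rho)^2}{1+\rho^2}.$$

*(a) For arbitrary variances, $\Gamma\ge\frac12\eta\,\Gamma^{\rm det}$.*

*(b) For equal variances, $\Gamma=\Gamma^{\rm det}$ if $M=2$, and $\Gamma>\eta\,\Gamma^{\rm det}$ if $M\ge3$. In particular, $\Gamma>\Gamma^{\rm det}$ if $M\ge3$ and $d_*=0$.*

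*(c) For each $\rho\in[0,1)$, the factor $\eta$ in (b) is the largest one that is valid for all $M$.*

**Proof:** Let $p$ attain the maximum in (13), and let $g=2\Gamma^{\rm det}$. Put $\gamma=\eta g/2$ in case (a) and $\gamma=\eta g$ in case (b). Fix $x\ne x^*$ and write

$$\Delta=d_x-d_*,\quad D=d_*^2+d_x^2,\quad\Lambda=\lambda_*^2+\lambda_x^2,\quad q=p_*+p_x.$$

The left-hand side of (10), minus $M$, equals

$$\sum_{y\ne x^*,x}\frac{\gamma\lambda_y^2}{d_y^2-\gamma\lambda_y^2}-\frac{\Delta^2-2\gamma\Lambda}{D-\gamma\Lambda}.\tag{14}$$

We show that all denominators are positive and that (14) is nonpositive, which implies $\gamma\le\gamma_x$.

For $y\ne x^*$, (13) gives $d_y^2\ge g(\lambda_*^2/p_*+\lambda_y^2/p_y)$. Thus $d_y^2-\gamma\lambda_y^2$ is at least $g\lambda_y^2/(2p_y)$ in case (a), and at least $g\lambda_y^2/p_y$ in case (b). In both cases, the $y$th summand is at most $\eta p_y$. The sum in (14) is therefore at most $\eta(1-q)$.

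Next, in both cases, the Cauchy–Schwarz inequality gives

$$2\gamma\Lambda\le g(\lambda_*+\lambda_x)^2\le qg\Big(\frac{\lambda_*^2}{p_*}+\frac{\lambda_x^2}{p_x}\Big)\le q\Delta^2.$$

Hence $0<D-\gamma\Lambda<D$, and

$$\frac{\Delta^2-2\gamma\Lambda}{D-\gamma\Lambda}\ge(1-q)\frac{\Delta^2}{D}\ge\eta(1-q).$$

The last step uses $d_*/d_x\le\rho$ and the fact that $(1-t)^2/(1+t^2)$ decreases on $[0,1]$. The first step is strict when $M\ge3$, since then $q<1$. This proves (a) and the inequality in (b). For $M=2$ with common variance $\lambda^2$, (10) and (13) give $\Gamma=\Gamma^{\rm det}=\Delta^2/(8\lambda^2)$.

For (c), take unit variances, $d_*=\rho$, $d_x=1$, and $K$ further alternatives at distance $K^{1/4}$. Setting (14) to zero gives

$$\sqrt K\gamma_x\le\frac{K\gamma_x}{\sqrt K-\gamma_x}=\frac{\Delta^2-4\gamma_x}{D-2\gamma_x}\le\frac{\Delta^2}{D}=\eta.$$

On the other hand, let $p_*=p_x=\varepsilon$ and divide the rest of the budget evenly. This shows that $2\sqrt K\,\Gamma^{\rm det}\ge1-2\varepsilon-o(1)$ as $K\to\infty$. Since $\varepsilon$ is arbitrary, $\limsup_K\Gamma/\Gamma^{\rm det}\le\eta$. □

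For example, with unit variances and distances $(0,1,1)$,

$$\Gamma=\frac{3-\sqrt3}{12}\approx0.106,\qquad\Gamma^{\rm det}=\frac{3-2\sqrt2}{2}\approx0.086.$$

The LTM achieves the larger exponent even though, almost surely, it gives the two inferior alternatives only $O(\log n)$ simulations. This does not conflict with the impossibility results of Degenne (2023) and Goldberger (2026), which concern matching the deterministic benchmark on all R&S instances at once.

The bounds for the LTM so far use the policy only through Lemma 3.1. That lemma also holds, by the same proof, for the policy that minimizes $Z_x$. With equal variances and flat priors, this policy is APT with zero tolerance, so Theorems 3.1, 3.2, 4.1 and 4.2 apply to APT under normal output. At an exact match, the allocation $p_*=\frac12$, $p_x=1/(2Hm_x^2)$ shows that $\Gamma\ge\Gamma^{\rm det}\ge1/(8H)$. For normal output, the guarantee $1/(36H)$ of Locatelli et al. (2016) is thus replaced by a larger, exact exponent.

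### 4.3 The posterior rule

**Theorem 4.3.** *Let $x^*$ be unique, and let $e_n$ be the probability of incorrect selection under the LTM with the posterior rule.*

*(a) If $d_*>0$, then*

$$\lim_{n\to\infty}\frac1n\log e_n=-\min(\Gamma,\Gamma').$$

*(b) If $d_*=0$, then*

$$\lim_{n\to\infty}\frac1{\sqrt n}\log e_n=-\frac{\sqrt2}{\lambda_*}\min_{x\ne x^*}d_x.$$

The proof is given in the Appendix. It identifies a second way of making an error. An inferior alternative first appears to be very far from $c$, and is abandoned. The LTM returns to it shortly before time $n$, and a short run of observations then places its estimate near $c$. The posterior rule accepts this alternative, whereas the variance rule rejects it because it has few samples.

Every term in (11) is at least 1, so the term for $x^*$ is at most 2. This gives $\Gamma'\le d_*^2/(4\lambda_*^2)$, and the exponent of the posterior rule vanishes as the best alternative approaches the target. For two alternatives with unit variances and distances $(\rho,1)$, where $0<\rho<1$, we have $\Gamma=(1-\rho)^2/8$ and $\Gamma'=\rho^2/4$. The posterior rule is then strictly worse precisely when $\rho<\sqrt2-1$.

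## 5 Conclusion

For normal output with known variances, we have determined the large deviations of the LTM allocation. When the best alternative is unique, we have also found the exact error rates of two selection rules. Among tracking policies, the LTM has the largest possible rate function. Combined with the variance rule, it also has the largest error exponent among consistent procedures that use such policies. We do not claim optimality among policies with other limiting ratios, and our analysis does not cover estimated variances or non-normal output.

## 6 Appendix: proof of Theorem 4.3

Throughout this section, $n$ is sufficiently large.

### 6.1 Upper bounds

By (12), we may discard the event $V_n$. We may also discard the event that $B_n>K\sqrt n$, or that one of the first $n$ steps of $S_*$ exceeds $K\sqrt n$ in absolute value. By (6), (7) and the normal tail bound, this event has probability at most $e^{-n\Gamma}$ for a large constant $K$.

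Consider an outcome that remains. Write $b=B_n$, $k=N^n$ and $r_y=1/\sigma_y(k_y)$. Then $\|r\|^2=n+\sum_y\kappa_y$, and $r_*$ is the largest coordinate of $r$. It follows that $k_*\ge n/C$, and (6) gives

$$Z_*(k_*)\le Z_*(k_*-1)+K\sqrt{n/k_*}\le b+C.$$

If the posterior rule selects $x\ne x^*$, then (3) implies $\sqrt{Z_x(k_x)^2+1}\le(b+C_1)r_x/r_*$ for a constant $C_1$. Since $|T_x(k_x)|=\lambda_xr_xZ_x(k_x)$, we obtain

$$r_x\ge\frac{r_*}{b+C_1},\qquad m_xS_x(k_x)\le\frac{d_x(b+C_1)r_x^2}{r_*}+C.\tag{15}$$

Fix the triple $(x,b,k)$. Apply (9) to $x$ and (8) to the other alternatives, and note that $m_x^2k_x=d_x^2r_x^2-m_x^2\kappa_x$. By independence, this triple contributes at most $n^Ce^{-R/2}$ to $e_n$, where

$$R=\sum_{y\ne x}\big(b-m_y\sqrt{k_y}\big)^2+b^2+r_x^2\Big(d_x^2-\frac{2d_x(b+C_1)}{r_*}\Big).$$

There are at most $n^C$ triples, so it suffices to bound $R$ from below.

*Case $d_*>0$.* We have $|m_y\sqrt{k_y}-d_yr_y|\le C$, $b\le K\sqrt n$ and $r_y\le r_*\le C\sqrt n$. Therefore $R\ge R_0-C\sqrt n$, where

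$$R_0=\sum_{y\ne x}(b-d_yr_y)^2+b^2+r_x^2\Big(d_x^2-\frac{2d_xb}{r_*}\Big).$$

Let $g=\min(\gamma_x,\delta_x)$. With the other variables fixed, $R_0-g\|r\|^2$ is an affine function of $r_x^2\in[0,r_*^2]$. At both endpoints $R_0=Q(b,r)$, so Lemma 4.1(a)–(b) and homogeneity show that this function is nonnegative there. Hence $R_0\ge g\|r\|^2\ge gn$. This proves the upper bound in (a).

*Case $d_*=0$.* By (2), $nI(k/n)\ge m_y^2k_y/4$ for each $y\ne x^*$. Theorem 3.1 then shows that the event $\max_{y\ne x^*}N^n_y>n^{3/4}$ has probability at most $\exp(-n^{3/4}/C)$. Applying (6) and (7) to $x^*$ gives $P(B_n>n^{1/3})\le n^C\exp(-n^{2/3}/2)$. Both events are negligible on the scale $\sqrt n$, and we discard them.

Uniformly over the remaining triples,

$$r_*=(1+o(1))\frac{\sqrt n}{\lambda_*},\qquad\frac{b+C_1}{r_*}\to0,\qquad b+C_1\ge\frac{r_*}{r_x}\ge\frac{n^{1/8}}{C}.$$

In particular, (15) gives $br_x\ge(1-o(1))r_*$. Keeping only the term $y=x^*$ in the sum that defines $R$, we find

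$$R\ge2b^2+(1-o(1))d_x^2r_x^2\ge(1-o(1))\,2\sqrt2\,d_xbr_x\ge(1-o(1))\frac{2\sqrt2\,d_x\sqrt n}{\lambda_*}.$$

This proves the upper bound in (b).

### 6.2 A late return to an abandoned alternative

**Lemma 6.1.** *Fix $x$. Let $b=b(n)$ be deterministic with $n^{1/4}/C\le b\le C\sqrt n$. Let $k=k(n)$ be integer vectors with sum $n$ such that $k_y\ge b^2/C$ and $m_y^2k_y\le Cb^2$ for all $y$. Then there are events $H_n$ on which*

$$N^n=k,\qquad|T_x(k_x)|\le1,\qquad Z_y(k_y)\ge(1-o(1))b\ \text{ for all }y\ne x,$$

*with a deterministic $o(1)$ term, and*

$$\log P(H_n)\ge-\frac12\Big[b^2+m_x^2k_x+\sum_{y\ne x}\big(b-m_y\sqrt{k_y}\big)^2\Big]-o(b^2).$$

**Proof:** Powers of $n$ are absorbed in $e^{o(b^2)}$ throughout.

*Step 1: the output of $x$.* Let $P_0$ be the law of $S_x$ with zero drift, and let $h=\lceil\log n\rceil$. Consider the event

$$T_x(h)\in\big[b\sqrt{h+\kappa_x},\ b\sqrt{h+\kappa_x}+1\big],\qquad|T_x(k_x)|\le1.$$

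Since $h\to\infty$, the first condition has $P_0$-probability $e^{-b^2/2+o(b^2)}$. Given the first condition, the second has probability at least $n^{-C}$, because $b^2h/(k_x-h)=O(\log n)$. The event therefore has $P_0$-probability at least $e^{-(1+\varepsilon_n)b^2/2}$ for some positive $\varepsilon_n\to0$.

Let $u^2=(1+\varepsilon_n)b^2+b$. By (7), $P_0(\max_{i\le k_x}Z_x(i)>u)\le n^Ce^{-u^2/2}$, which is less than half of the preceding lower bound. Let $H^x$ be the event above, intersected with $\{\max_{i\le k_x}Z_x(i)\le u\}$. On $H^x$, the density of the true law with respect to $P_0$ is at least $e^{-m_x^2k_x/2-C}$. Hence

$$\log P(H^x)\ge-\tfrac12(b^2+m_x^2k_x)-o(b^2).$$

Let $L=\min_{i\le k_x}\ell_x(i)$. On $H^x$, the maximum of $Z_x(i)$ over $i\le k_x$ lies in $[b,u]$, so (4) gives $-2\log L=(1+o(1))b^2$ uniformly. Since $Z_x(k_x)\le1$, the minimum $L$ is attained at some $i_0<k_x$.

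*Step 2: the output of $y\ne x$.* Condition on an output of $x$ that lies in $H^x$, so that $L$ is fixed. All estimates below are uniform in this output. We drop the subscript $y$, and write $j=k-1$ and $t_i=i+\kappa$. Define $z>0$ by $2\sigma(j)f(-z)=L$. By (4), $z=(1+o(1))b$.

Let $H^y$ be the event

$$|T(i)|<z\sqrt{t_i}\ \text{ for }1\le i\le j,\qquad T(k)>z\sqrt{t_k}.$$

Because $\sigma(i)$ decreases in $i$ and $\ell(0)>L$, on $H^y$ we have

$$\ell(i)>L\ \text{ for }0\le i<k,\qquad\ell(k)<L.\tag{16}$$

To bound the probability of $H^y$, first require $T(j)\in(z\sqrt{t_j}-1,\,z\sqrt{t_j})$. On this interval, the standard normal variable $(T(j)-a-mj)/\sqrt j$ equals $b-m\sqrt k+o(b)$. Since $m\sqrt k=O(b)$, the requirement has probability at least $\exp(-(b-m\sqrt k)^2/2-o(b^2))$.

Given $T(j)=w$ in this interval, we can write

$$T(i)=a+\frac ij(w-a)+U(i),$$

where $U$ is a centered Gaussian random walk bridge with $U(0)=U(j)=0$ and $\operatorname{Var}U(i)\le i$. The law of its increments is invariant under cyclic shifts, and shifting to start at a maximum of $U$ produces a nonpositive path. Hence $P(U(i)\le0\text{ for all }i)\ge1/j$. This is the classical argument of Spitzer (1956).

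The concave function $i\mapsto z\sqrt{t_i}$ is at least $a$ at $i=0$ and exceeds $w$ at $i=j$. Thus $U\le0$ implies $T(i)<z\sqrt{t_i}$ for $1\le i\le j$. The linear part of $T$ is at least $-|a|$, so $T(i)\le-z\sqrt{t_i}$ requires $U(i)\le-(z-|a|)\sqrt i$. This happens for some $1\le i\le j$ with probability at most $je^{-(z-|a|)^2/2}\le1/(2j)$. The first part of $H^y$ therefore has conditional probability at least $1/(2j)$.

For the second part, it suffices that the last step exceed $1+z(\sqrt{t_k}-\sqrt{t_j})$. This quantity is at most $1+z/\sqrt k=O(1)$, so the probability is bounded away from zero. We conclude that

$$\log P(H^y\mid\text{output of }x)\ge-\tfrac12\big(b-m_y\sqrt{k_y}\big)^2-o(b^2).$$

*Step 3: the decisions of the LTM.* Let $H_n=H^x\cap\bigcap_{y\ne x}H^y$. Conditional independence gives the stated bound on $P(H_n)$. It remains to check that $N^n=k$ on $H_n$.

Suppose that $t<n$ and $N^t\le k$ coordinatewise. Call $y$ *finished* if $N^t_y=k_y$. Some alternative is unfinished, and every unfinished alternative has index at least $L$. By (16), a finished $y\ne x$ has index below $L$, so it is not chosen.

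Also by (16), $x$ cannot move beyond $i_0$ samples while some $y\ne x$ is unfinished. If $x$ were finished, all alternatives would therefore be finished, which contradicts $t<n$. Thus the LTM chooses an unfinished alternative, and $N^{t+1}\le k$. By induction, $N^n=k$. □

### 6.3 Lower bounds

*Case $d_*>0$.* The LTM with the posterior rule is consistent, by Corollary 3.1 and the strong law of large numbers. Theorem 4.1 therefore gives $\liminf n^{-1}\log e_n\ge-\Gamma$.

Now fix $x\ne x^*$ and $\varepsilon\in(0,1)$, and let $(\beta,r)$ be the minimizer in Lemma 4.1(b). Apply Lemma 6.1 with

$$b=\beta\sqrt n,\qquad k_x=\varepsilon n+O(1),\qquad k_y=(1-\varepsilon)\lambda_y^2r_y^2n+O(1)\quad(y\ne x).$$

On $H_n$, the criterion (3) is $O(1/n)$ for $x$ and is bounded away from zero for $x^*$. The selection is therefore incorrect, and

$$\liminf_{n\to\infty}\frac1n\log e_n\ge-\frac12\Big[\beta^2+\varepsilon m_x^2+\sum_{y\ne x}\big(\beta-\sqrt{1-\varepsilon}\,d_yr_y\big)^2\Big].$$

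As $\varepsilon\to0$, the right-hand side tends to $-\delta_x/2$. Since $x$ is arbitrary, this completes the proof of (a).

*Case $d_*=0$.* Let $x$ minimize $d_x$ over $x\ne x^*$, and fix $\varepsilon>0$. Apply Lemma 6.1 with

$$b^4=\frac{d_x^2n}{2\lambda_*^2},\qquad k_x=\Big\lceil\frac{2(1+\varepsilon)b^2}{m_x^2}\Big\rceil,\qquad k_y=\Big\lceil\frac{b^2}{m_y^2}\Big\rceil\quad(y\ne x,x^*),$$

and give the remaining $n-O(\sqrt n)$ simulations to $x^*$. On $H_n$, the criterion (3) for $x$ equals

$$(1+o(1))\frac{\lambda_x^2}{k_x}=\frac{1+o(1)}{1+\varepsilon}\cdot\frac{\lambda_*^2b^2}{n},$$

whereas for $x^*$ it is at least $(1-o(1))\lambda_*^2b^2/n$. The selection is again incorrect, so $\log e_n\ge-(2+\varepsilon)b^2-o(b^2)$. Since $2b^2=\sqrt2\,d_x\sqrt n/\lambda_*$ and $\varepsilon$ is arbitrary, (b) follows. □
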